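\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{{\bf x}}
\newcommand{\xb}{\bar{\bf x}}
\newcommand{\g}{{\bf g}}
\newcommand{\cc}{{\bf c}}
\newcommand{\mB}{{\mathbb B}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\mP}{{\mathbb P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\1}{{\bf 1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Local entropy of asymmetric binary perceptrons -- sharp asymptotics and a plateau in place of the breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

The worst case \emph{local entropy} (LE) of the asymmetric binary perceptron (ABP) is the exponential rate of the largest number of solutions at Hamming distance $d$ from a single point. Replica computations, and a conditional formula from fully lifted random duality theory, indicate that at zero threshold the LE breaks down at small distances once the constraint density $\alpha$ passes a value in $(0.77,0.78)$. We determine the small distance behavior of the LE for every threshold $\kappa$, with no replica or duality hypothesis. Let $H$ be the binary entropy and let $\Delta$ be the gap between $\kappa$ and the largest feasible threshold. At every density below the capacity $\alpha_c$, the LE is positive and nondecreasing on $(0,1/2]$, so it never breaks down. As $d\to0$ it equals $H(d)-\exp(-(1+o(1))\Delta^2/(8d))$. As $\alpha\uparrow\alpha_c$ it equals $(1+o(1))\min\{H(d),\Delta^2/4\}$ on a fixed interval $(0,d_0]$, and it is exactly constant from $d=(1+o(1))\Delta^2/(8\log(1/\Delta))$ up to $d_0$. The height of this \emph{plateau} is of order $(\alpha_c-\alpha)^2$, whereas the total entropy is of order $\alpha_c-\alpha$.

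\vspace*{0.2in} \noindent {\bf Index Terms: Binary perceptrons; Local entropy; Dense clusters; Maximal margin}.

\section{Introduction}

A perceptron stores $m$ patterns in $\mR^n$ if some admissible weight vector has inner product at least $\kappa$ with each of them. For random patterns, the largest density $\alpha=m/n$ at which this is possible is the \emph{capacity} $\alpha_c(\kappa)$. With spherical weights and $\kappa\ge0$ the problem is convex and the capacity is known \cite{Cover,Gardner,ST}.

With binary weights one obtains the asymmetric binary perceptron (ABP), and convexity is lost. Krauth and M\'ezard \cite{KM} predicted $\alpha_c(0)\approx0.833$. Ding and Sun \cite{DS} proved the lower bound and Huang \cite{Huang} the upper bound, each under a numerical condition. A computer-assisted verification of both conditions is given in \cite{Shmalo}. The transition is sharp \cite{Xu,NS}, the entropy of solutions is known at small density \cite{Tal,BNSX}, and the free energy with soft constraints is now known at every density \cite{OAI}. These results concern the size of the solution set. Our subject is its densest parts.

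\section{ABP solution geometry and algorithmic hardness}

Practical solvers, such as the one in \cite{BZ}, handle the zero threshold ABP up to a density of about $0.75$. The range between this value and the capacity is believed to contain a computational gap. A common approach is to look for its cause in the way solutions cluster.

\subsection{Dense clusters -- related prior work}

Typical solutions are isolated at every density. This was predicted in \cite{KM,HK}, proved for the symmetric binary perceptron (SBP) in \cite{PX,ALS1}, and recently proved for the ABP by Gong and Li \cite{GL}. Algorithms are therefore expected to find atypical solutions. One way to study these is through forbidden configurations of several solutions, as in the overlap gap property \cite{GS,GKPX}.

Another way is the local entropy (LE) of Baldassi, Ingrosso, Lucibello, Saglietti and Zecchina \cite{B15,B16}. Its \emph{worst case} version counts the solutions at distance $d$ from a reference point and maximizes over all reference points. Replica computations in \cite{B16} place a transition of this quantity near $\alpha=0.77$, and those in \cite{B21} indicate that dense regions form around solutions of large margin. On the rigorous side, Abbe, Li and Sly \cite{ALS2} showed that most solutions of larger margin lie in clusters of linear diameter. For the ABP this gives such clusters up to capacity, provided that the capacity is continuous in $\kappa$. For the SBP, the LE around planted solutions at small density is studied in \cite{BEKZ}.

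The work closest to ours is Stojnic's \cite{Sto}. Its main result, \cite[Theorem 2]{Sto}, expresses the worst case LE through a stationary point of a lifted dual functional, assuming the complete setup of the large deviation form of fully lifted random duality theory. The functional is then evaluated numerically on the second level of lifting for $\kappa=0$. The conclusion is that the LE \emph{breaks down} at a density in $(0.77,0.78)$. Specifically, at $\alpha=0.78$ and for a range of overlaps $1-2d$ starting near $0.993$, no reference point is supposed to have exponentially many solutions at distance $d$.

\subsection{Dense clusters -- our contributions}

We compute the worst case LE, $S_n(d)$, at small distances, which is where the breakdown is reported. The results hold for every $\kappa$, are in closed form, and use no duality or stationarity hypothesis. Let $\kappa_c(\alpha)$ be the largest feasible threshold at density $\alpha$, put $\Delta=\kappa_c(\alpha)-\kappa$, and let $H$ be the binary entropy.

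\begin{itemize}
\item[\textbf{\emph{(i)}}] \emph{There is no breakdown} (Theorem \ref{thm:mono} and Corollary \ref{cor:pos}). For every $\alpha<\alpha_c(\kappa)$, the LE is positive and nondecreasing on $(0,1/2]$. This disproves the conclusion of \cite{Sto} described above.

\item[\textbf{\emph{(ii)}}] \emph{Sharp asymptotics at every density} (Theorem \ref{thm:small}). For every $\alpha<\alpha_c(\kappa)$,
\[
S_n(d)=H(d)-\exp\Big(-(1+o(1))\frac{\Delta^2}{8d}\Big)\qquad\text{as } n\to\infty \text{ and then } d\to0 .
\]
The maximal margin thus governs the densest regions, which gives a precise form to the picture in \cite{B21}.

\item[\textbf{\emph{(iii)}}] \emph{The curve near capacity} (Theorem \ref{thm:plateau}). There is a constant $d_0>0$ such that, uniformly in $d\in(0,d_0]$,
\[
S_n(d)=(1+o(1))\min\Big\{H(d),\frac{\Delta^2}{4}\Big\}\qquad\text{as } n\to\infty \text{ and then } \alpha\uparrow\alpha_c(\kappa).
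\]
From just above the corner of this curve up to $d_0$, the LE is constant within $2\log n/n$. Also $\Delta$ is of order $\alpha_c-\alpha$ (Theorem \ref{thm:total}).
\end{itemize}

By (iii), the densest regions do fragment strictly below capacity, as anticipated in \cite{B15,B16,Sto}. In the worst case LE this appears as a plateau of positive height.

The proofs use reference points with many attached replicas, an idea taken from \cite{BBC}. We show that such a replicated system has almost the same free energy as an ordinary ABP with a shifted threshold (Theorem \ref{thm:stab}). The comparison never needs the value of either free energy. Two of its ingredients extend known estimates, the decoupling inequality of \cite{GL} and Talagrand's bound for adding one constraint \cite{Tal}. We prove the versions that we need.

\subsubsection{Scope}

We do not obtain a formula for every pair $(\alpha,d)$. We also do not locate the density at which the plateau first appears, and it may well lie in $(0.77,0.78)$.

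Apart from standard inequalities (Sudakov--Fernique, Gaussian concentration, Efron--Stein, and Gebelein's maximal correlation bound), the proofs use one outside result. It is the convergence theorem of \cite{OAI}, and it serves only to avoid passing to subsequences.

\section{Mathematical setup and local entropy}

Let $\mB^n=\{\pm1/\sqrt n\}^n$ and $m=\lfloor\alpha n\rfloor$. Let $G\in\mR^{m\times n}$ have independent standard normal entries and rows $\g_1,\dots,\g_m$. The solution set at threshold $\kappa$ is
\[
\cS_\kappa=\{\x\in\mB^n:\ G\x\ge\kappa\1\}.
\]
The normalized Hamming distance is $d_H(\x,\x')=(1-\x^T\x')/2=\|\x-\x'\|^2/4$. We write $\x^I$ for $\x$ with the coordinates in $I$ flipped. The standard Gaussian measure on $\mR^n$ is $\gamma$. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\bar\Phi$. With $H(d)=-d\log d-(1-d)\log(1-d)$, a Hamming ball of radius $d\le1/2$ has at most $e^{nH(d)}$ points.

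Throughout, $R\ge4$ is arbitrary and fixed, and
\[
1/R\le\alpha\le R,\qquad|\kappa|\le R.
\]
All constants may depend on $R$. The positive constants $c,C$ depend on nothing else and may change from line to line. All parameters are fixed before $n\to\infty$, and ``whp'' means with probability tending to one.

\subsection{Worst case local entropy and its monotonicity}

Let $N(\xb,k)$ be the number of points of $\cS_\kappa$ that differ from $\xb$ in exactly $k$ coordinates. The worst case LE is
\begin{equation}\label{eq:le}
S_n(d)=\frac1n\log\max_{\xb\in\mB^n}N(\xb,\lfloor dn\rfloor).
\end{equation}
This is the finite $n$ version of $S_l(\bar\delta)$ in \cite{Sto}, with overlap $\bar\delta=1-2d$. Indeed, the expression $\frac1{np}\log\sum_{\xb}N(\xb,\lfloor dn\rfloor)^p$ used there, with $p\to\infty$, is within $(\log2)/p$ of (\ref{eq:le}). Since $N(\xb,k)=N(-\xb,n-k)$, it suffices to consider $d\le1/2$. We also put
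\[
M(k)=\max_{\xb\in\mB^n}\sum_{j\le k}N(\xb,j).
\]

\begin{theorem}\label{thm:mono}
For every $G$ and every integer $0\le k\le n/2$,
\begin{equation}\label{eq:ball}
\frac{M(k)}{n+1}\le\max_{\xb}N(\xb,k)\le M(k).
\end{equation}
Consequently, if $\cS_\kappa\ne\emptyset$, then $S_n(d')\ge S_n(d)-\frac{\log(n+1)}n$ for $d\le d'\le1/2$, and $S_n(1/2)=\frac1n\log|\cS_\kappa|+O(\frac{\log n}n)$.
\end{theorem}

\begin{proof}
Let $\xb$ attain $M(k)$, and walk from $\xb$ to $-\xb$ by flipping one coordinate at a time. A solution counted in $M(k)$ differs from the start of the walk in at most $k$ coordinates, and from its end in at least $n-k\ge k$. It therefore differs in exactly $k$ coordinates from one of the $n+1$ points of the walk. This gives the left inequality, and the right one is immediate. The consequences hold because $M$ is nondecreasing and $M(\lfloor n/2\rfloor)\ge|\cS_\kappa|/2$.
\end{proof}

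\subsection{Associated partition functions}

We will attach replicas to the points of the cube, and the following notation covers all the cases needed. For each $\x\in\mB^n$, let $\pi_\x$ be a probability measure on a finite set of \emph{marks} $\omega$. For each \emph{label} $(\x,\omega)$, let $B_{\x,\omega}\subseteq\mR^n$ be a Borel set of allowed rows. None of these objects depends on $G$. Put
\[
Z_B=\sum_{\x\in\mB^n}\sum_\omega\pi_\x(\omega)\prod_{a=1}^m\1\{\g_a\in B_{\x,\omega}\}.
\]
For the half-spaces $B_{\x,\omega}=L_\x(u):=\{\g:\g^T\x\ge u\}$ this equals $|\cS_u|$. We use the truncated free energy
\[
F_\chi(Z)=\max\{n^{-1}\log Z,\ \chi\},\qquad 0\le\chi<1/2 .
\]

For $r\in(0,1/2)$, we call $B$ \emph{$r$-regular} if there are $\sigma\le\sqrt r/4$ and $y\ge1$ with $\sigma^2\log y\le2R^2$ and the following property. Each $B_{\x,\omega}$ contains $\bigcap_{\x'\in T}L_{\x'}(R)$ for some nonempty set $T=T_{\x,\omega}$ of at most $y$ unit vectors within Euclidean distance $\sigma$ of $\x$. In particular, if $B_{\x,\omega}\supseteq L_\x(R)$ for all labels, then $B$ is $r$-regular for every $r$.

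\section{ABP within a comparison framework}

We first prove a general comparison theorem for $Z_B$. Section \ref{sec:real} specializes it, and Section \ref{sec:eval} evaluates the LE.

The first lemma says that shrinking all allowed sets reduces a partition function exponentially, whatever its typical size. For pairs of solutions, Gong and Li \cite[Proposition 2.2]{GL} proved an inequality of this kind by Poissonization and the FKG inequality. We need weights and sets that depend on the row. Our proof is a dimension count in the style of \cite{HMMS,Pab}.

\begin{lemma}\label{lem:thin}
Let $\ell$ range over a finite set with weights $w_\ell>0$. Let $B'_{\ell,a}\subseteq B_{\ell,a}$ be Borel sets with $\gamma(B_{\ell,a}\setminus B'_{\ell,a})\ge p$ for all $\ell$ and all $a\le m$. Put $Z=\sum_\ell w_\ell\prod_a\1\{\g_a\in B_{\ell,a}\}$, and define $Z'$ in the same way from $B'$. Then, with $0/0=0$,
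\[
\mE\,[Z'/Z]\le(1-p)^m .
\]
\end{lemma}

\begin{proof}
Write $B_\ell=\prod_aB_{\ell,a}$ and $B'_\ell=\prod_aB'_{\ell,a}$. Order the indices by independent exponential clocks with rates $w_\ell$, and let $\ell(G)$ be the first index with $G\in B_\ell$. Given $G$, it is distributed proportionally to $w_\ell\1\{G\in B_\ell\}$. So it suffices to show, for each fixed order, that
\[
\mathcal A=\{G:\ \ell(G)\text{ exists and }G\in B'_{\ell(G)}\}
\]
has probability at most $(1-p)^m$.

The given sets cut $\mR^n$ into finitely many cells, and all the probabilities involved are continuous in the masses of the cells. By rational approximation we may assume that each row is uniform on $\{1,\dots,q\}$, that $p=j/q$, and that each $B_{\ell,a}\setminus B'_{\ell,a}$ has at least $j$ elements. The space
\[
\mathcal V=\Big\{v\in\mR^q:\ \sum_{i=1}^qv(i)\,i^t=0\ \text{ for }t=0,\dots,j-1\Big\}
\]
has dimension $q-j$. Vandermonde matrices are invertible, so for each $i\in B'_{\ell,a}$ there is $v_{\ell,a,i}\in\mathcal V$ that equals $1$ at $i$ and is otherwise supported on $B_{\ell,a}\setminus B'_{\ell,a}$.

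For $z\in\mathcal A$ put $f_z=\bigotimes_av_{\ell(z),a,z_a}\in\mathcal V^{\otimes m}$, so that $f_z(z)=1$. Suppose that $z'\in\mathcal A$ and $f_z(z')\ne0$. Then $z'\in B_{\ell(z)}$, so $\ell(z')\le\ell(z)$. If equality holds, then $z'\in B'_{\ell(z)}$, which forces $z'=z$. The matrix $(f_z(z'))_{z,z'\in\mathcal A}$ is therefore triangular with unit diagonal. Hence the $f_z$ are linearly independent, and $|\mathcal A|\le(q-j)^m$.
\end{proof}

We next consider the effect of one new row. A probability measure $\mu$ on labels is \emph{$(r,b)$-spread} if
\[
\mu^{\otimes2}\big(d_H(\x,\x')\le r\big)\le e^{-bn}.
\]
Part (a) of the next lemma adapts Talagrand's argument \cite{Tal}; see also \cite{Xu,NS}.

\begin{lemma}\label{lem:row}
Fix $r\in(0,1/2)$ and $b\in(0,1)$. There are $c_r,C_r>0$, independent of $b$, such that the following holds for all large $n$, every $(r,b)$-spread $\mu$, and $\g\sim\gamma$.
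\begin{itemize}
\item[(a)] If $B$ is $r$-regular and $A=\mu\{(\x,\omega):\g\in B_{\x,\omega}\}$, then
\[
\mP(A\le\tau)\le C_r\tau^{c_r}\quad\text{for }\tau\ge e^{-bn/4},\qquad\text{and}\qquad\mE\log^2(A\vee e^{-n})\le C_r .
\]
\item[(b)] Let $\Gamma(u)=\mu\{(\x,\omega):\g^T\x\ge u\}$. There is a random function $\tilde\Gamma:\mR\to(0,1]$ such that $\mE|\Gamma(u)-\tilde\Gamma(u)|\le C_rn^{-1/8}$ for all $u$, and $u\mapsto\sqrt{\log(e/\tilde\Gamma(u))}$ is $C_r$-Lipschitz.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume $\tau\le1/2$. Draw $J=\lfloor1/\tau\rfloor$ independent labels $(\x_i,\omega_i)$ from $\mu$. Except with probability $J^2e^{-bn}\le\tau^2$, the $\x_i$ are at pairwise Euclidean distance at least $2\sqrt r$. Fix such a sample, let $T_i=T_{\x_i,\omega_i}$, and consider the $1$-Lipschitz function $V(\g)=\max_i\min_{\x'\in T_i}\g^T\x'$.

The expected maximum of $J$ independent standard normals is at least $\frac12\sqrt{\log J}$. By the Sudakov--Fernique inequality and regularity,
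\[
\mE V\ge\mE\max_i\g^T\x_i-\mE\max_{i,\ \x'\in T_i}\g^T(\x_i-\x')
\ge\sqrt{\tfrac r2\log J}-\sigma\sqrt{2\log(Jy)}\ge\tfrac13\sqrt{r\log J}-2R .
\]
Gaussian concentration gives $\mP(V<R)\le CJ^{-r/36}$. If $V\ge R$, then $\g\in B_{\x_i,\omega_i}$ for some $i$. Hence
\[
\tfrac14\mP(A\le\tau)\le\mE(1-A)^J\le CJ^{-r/36}+\tau^2 ,
\]
which is the tail bound. The second moment equals $\int_0^n2t\,\mP(A<e^{-t})\,dt$. The range $t\le bn/4$ contributes a constant, and the rest contributes at most $n^2C_re^{-c_rbn/4}=o(1)$.

(b) The matrix $\Sigma=\int\x\x^Td\mu$ has trace one. Let $P$ be the projection onto its eigenvectors with eigenvalue above $n^{-1/2}$, and let $Q$ be the complementary projection. Then $P$ has rank at most $\sqrt n$, and
\begin{equation}\label{eq:Q}
\iint(\x^TQ\x')^2\,d\mu\,d\mu=\operatorname{tr}\big((Q\Sigma)^2\big)\le n^{-1/2}.
\end{equation}
Call $\x$ good if $\|Q\x\|^2\ge r/4$, and bad otherwise. Cut the unit ball of the range of $P$ into $e^{O(\sqrt n)}$ cells of diameter at most $\sqrt r$. Two bad points that project into the same cell are within Euclidean distance $2\sqrt r$, that is, within Hamming distance $r$. By Cauchy--Schwarz, $\mu(\text{bad})^2\le e^{O(\sqrt n)-bn}$. Define
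\[
\tilde\Gamma(u)=\int_{\text{good}}\bar\Phi\Big(\frac{u-\g^TP\x}{\|Q\x\|}\Big)d\mu .
\]
This is the conditional mean, given $P\g$, of the contribution of good points to $\Gamma(u)$. Indicators of two jointly Gaussian variables with correlation $\rho$ have covariance at most $|\rho|/4$, by Gebelein's inequality. By (\ref{eq:Q}), the conditional variance of that contribution is at most $n^{-1/4}/r$. This proves the approximation.

The function $\psi(t)=t\sqrt{\log(e/t)}$ is concave on $[0,1]$ with $\psi(0)=0$, and the Mills ratio bound gives $\varphi\le C\psi(\bar\Phi)$. Jensen's inequality then yields $|\tilde\Gamma'|\le Cr^{-1/2}\psi(\tilde\Gamma)$, which is the Lipschitz claim.
\end{proof}

We can now state the comparison theorem. It says that changing the constraints on a small fraction $\theta$ of a slab of width $\eta$ changes the free energy by much less than $\eta$.

\begin{theorem}\label{thm:stab}
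There are positive constants $r_0,\eta_0,K,c,C$, depending only on $R$, with the following property. Let $|u|\le R$, $0<\eta\le\eta_0$, $\eta\le\theta\le1$ and $\chi=\eta^{3/2}$. Suppose that $B$ is $r_0$-regular and that, for all labels,
\begin{equation}\label{eq:close}
\gamma\big(B_{\x,\omega}\triangle L_\x(u)\big)\le\theta\eta,\qquad
\gamma\big((B_{\x,\omega}\triangle L_\x(u))\cap\{|\g^T\x-u|>\eta\}\big)\le\eta^K .
\end{equation}
Then $F_\chi(Z_B)$ has variance $O(1/n)$, and whp
\[
\big|F_\chi(Z_B)-F_\chi(|\cS_u|)\big|\le C\eta\,\theta^c .
\]
\end{theorem}

\begin{proof}
We replace $L_\x(u)$ by $B_{\x,\omega}$ one row at a time. Fix a row $a$ and delete it. Each of the other $m-1$ rows uses one of the two families of sets. Let $Z=\sum_\x W(\x)$ be their partition function, where $W(\x)\in[0,1]$ is the sum over marks. When $Z>0$, let $\mu$ be the corresponding probability measure on labels.

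\emph{Step 1: $\mu$ is spread.} Let $|I|=\rho n$ with $0<\rho\le1/2$. For suitable orthonormal ${\bf e}_1,{\bf e}_2$, the vectors $\x$ and $\x^I$ equal $\sqrt{1-\rho}\,{\bf e}_1\pm\sqrt\rho\,{\bf e}_2$. The set $L_\x(u)\setminus L_{\x^I}(u)$ contains
\[
\{|\sqrt{1-\rho}\,\g^T{\bf e}_1-u|<\sqrt\rho,\ \ \g^T{\bf e}_2\ge1\},
\]
so its measure is at least $c\sqrt\rho$. If $\rho\ge\eta^{7/4}$ and $\eta_0$ is small, then (\ref{eq:close}) gives
\[
\gamma(B_{\x,\omega}\setminus B_{\x^I,\omega'})\ge c\sqrt\rho-2\eta\ge c\sqrt\rho/2 .
\]
Apply Lemma \ref{lem:thin} to the indices $(\x,\omega,\omega')$ with weights $\pi_\x(\omega)\pi_{\x^I}(\omega')$. In each row the large set is that of $(\x,\omega)$, and the small set is its intersection with that of $(\x^I,\omega')$. We obtain
\[
\mE\Big[Z^{-1}\sum_\x W(\x)W(\x^I)\Big]\le e^{-c'\sqrt\rho\,n},
\]
where $c'$ depends only on $R$. Choose $r_0\in(0,1/2)$ so that $H(\rho)\le c'\sqrt\rho/2$ for $\rho\le r_0$. Sum over all $I$ with $\eta^{7/4}\le|I|/n\le r_0$ and use Markov's inequality. There are at most $e^{nH(\eta^{7/4})}\le e^{\chi n/2}$ smaller sets $I$, and for these we use $W\le1$. Outside an event of exponentially small probability, this gives
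\[
\sum_{d_H(\x,\x')\le r_0}W(\x)W(\x')\le Z\,(1+e^{\chi n/2}).
\]
Outside that event, either $Z<e^{\chi n}$ or $\mu$ is $(r_0,\chi/3)$-spread.

\emph{Step 2: one replacement.} Condition on the other rows and suppose that $\mu$ is spread. Put $A_0=\mu\{\g_a\in L_\x(u)\}$, $A_1=\mu\{\g_a\in B_{\x,\omega}\}$ and
\[
X=\big|\log(A_0\vee e^{-n})-\log(A_1\vee e^{-n})\big| .
\]
Lemma \ref{lem:row}(a) gives $\mE X^2\le C$. Let $D$ and $D'$ be the $\mu$-masses of the labels for which $\g_a$ lies in the first and in the second set of (\ref{eq:close}), respectively. Then
\[
\mE D\le\theta\eta,\qquad\mE D'\le\eta^K,\qquad|A_0-A_1|\le D\le\Gamma(u-2\eta)-\Gamma(u+2\eta)+D' .
\]
Take $K=6+4/c_{r_0}$. Let $\mathcal E$ be the event that $A_0\ge\eta^{K-6}$, that $D'\le\eta^{K-4}$, and that $|\Gamma-\tilde\Gamma|\le\eta^K$ at the three points $u$ and $u\pm2\eta$. By Lemma \ref{lem:row} and Markov's inequality, $\mP(\mathcal E^c)\le C\eta^4$ for large $n$. Hence $\mE[X;\mathcal E^c]\le C\eta^2$.

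On $\mathcal E$ we have $A_0/2\le\tilde\Gamma(u)\le2A_0$, and the quantity $U=\sqrt{\log(e/A_0)}$ is at most $C\sqrt{\log(1/\eta)}$. For small $\eta_0$, Lemma \ref{lem:row}(b) gives
\[
|\log\tilde\Gamma(u\pm2\eta)-\log\tilde\Gamma(u)|\le C\eta U\le1 .
\]
Since $2\eta^K+\eta^{K-4}\le3\eta^2A_0$, it follows that $D\le C\eta UA_0\le A_0/2$. Therefore $X\le2D/A_0$ on $\mathcal E$. We split according to whether $A_0\ge\sqrt\theta$, and use Cauchy--Schwarz with Lemma \ref{lem:row}(a):
\[
\mE[X;\mathcal E]\le\frac{2\,\mE D}{\sqrt\theta}+C\eta\,\mE\big[U;\ \eta^{K-6}\le A_0<\sqrt\theta\big]\le2\eta\sqrt\theta+C\eta\,\theta^{c_{r_0}/4}.
\]
As $\eta\le\theta$, we conclude that $\mE X\le C\eta\theta^c$.

\emph{Step 3: summation.} Restoring row $a$ turns $Z$ into $ZA_0$ or $ZA_1$. If $Z<e^{\chi n}$, this does not change $F_\chi$. Since $Z\le2^n$, replacing $A_i$ by $A_i\vee e^{-n}$ never changes $F_\chi(ZA_i)$. Since $0\le F_\chi\le1$, the exceptional event of Step 1 is negligible. For large $n$ and $i=0,1$ we thus have
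\begin{equation}\label{eq:incr}
\mE|F_\chi(ZA_0)-F_\chi(ZA_1)|\le\frac{C\eta\theta^c}n,\qquad
\mE\big(F_\chi(Z)-F_\chi(ZA_i)\big)^2\le\frac C{n^2},
\end{equation}
uniformly in $a$, in $\alpha\in[1/R,R]$, and in the families used by the other rows. Summing the first bound over $a$ compares the means of $F_\chi(Z_B)$ and $F_\chi(|\cS_u|)$. By the second bound and the Efron--Stein inequality, both variances are $O(1/n)$.
\end{proof}

\subsection{Realization for the ABP}\label{sec:real}

We first apply the comparison to the total entropy. This defines $\Delta$ and relates it to the distance from capacity. We use the following part of the main theorem of \cite{OAI}: for every $\alpha>0$ and every bounded Borel $f$, the quantity $\frac1n\log\sum_{\x\in\mB^n}\exp\sum_{a\le m}f(\g_a^T\x)$ converges in probability to a constant.

\begin{theorem}\label{thm:total}
The limit $s(\alpha,\kappa)=\lim_nF_0(|\cS_\kappa|)$ exists in probability. It is nonincreasing in each variable and locally Lipschitz. Put
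\[
\kappa_c(\alpha)=\sup\{\kappa:s(\alpha,\kappa)>0\},\qquad\alpha_c(\kappa)=\sup\{\alpha:s(\alpha,\kappa)>0\},\qquad\Delta=\kappa_c(\alpha)-\kappa .
\]
If $\kappa>\kappa_c(\alpha)$ or $\alpha>\alpha_c(\kappa)$, then $\cS_\kappa$ is empty whp. If one of the three numbers $s(\alpha,\kappa)$, $\Delta$ and $\alpha_c(\kappa)-\alpha$ is positive, then all are, and their ratios lie in $[c,C]$.
\end{theorem}

\begin{proof}
Fix $\chi\in(0,1/2)$, and let $r<1/2$ solve $H(r)=\chi/2$. For $\lambda\in(0,1)$ put $Z^\lambda=\sum_\x\lambda^{\#\{a:\,\g_a^T\x<\kappa\}}$. By \cite{OAI}, $F_\chi(Z^\lambda)$ converges in probability.

Make the soft rows hard one at a time. If the other rows have total weight below $e^{\chi n}$, then $F_\chi$ does not change. Otherwise their normalized measure has atoms of mass at most $e^{-\chi n}$, so it is $(r,\chi/2)$-spread. With $A$ the mass satisfying the new row, $nF_\chi$ then changes by at most
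\[
\log\Big(1+\frac\lambda{A\vee e^{-n}}\Big)\le\sqrt\lambda+\1\{A<\sqrt\lambda\}\big(1-\log(A\vee e^{-n})\big).
\]
By Lemma \ref{lem:row}(a), $\limsup_n\mE|F_\chi(Z^\lambda)-F_\chi(|\cS_\kappa|)|$ tends to zero with $\lambda$. So $F_\chi(|\cS_\kappa|)$ converges in probability to a constant, and letting $\chi\to0$ gives the existence of $s$. Monotonicity is clear.

Theorem \ref{thm:stab} with $B_{\x,\omega}=L_\x(u+\eta)$, $u+\eta\le R$ and $\theta=1$ gives $|s(\alpha,u+\eta)-s(\alpha,u)|\le C\eta$. By the second bound in (\ref{eq:incr}), one more row changes $\mE F_\chi(|\cS_\kappa|)$ by at most $C/n$, and $\chi$ can be taken arbitrarily small. So $s$ is $C$-Lipschitz in both variables. As $R$ is arbitrary, it is locally Lipschitz everywhere.

The first moment $\mE|\cS_\kappa|=2^n\bar\Phi(\kappa)^m$ shows that
\begin{equation}\label{eq:kc}
\kappa_c(\alpha)\le\sqrt{2R\log2}\le R-1,\qquad\alpha_c(\kappa)\le C .
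\end{equation}
For $\kappa<\kappa'$, Lemma \ref{lem:thin} and Markov's inequality give $|\cS_{\kappa'}|\le ne^{-m(\Phi(\kappa')-\Phi(\kappa))}|\cS_\kappa|$ whp. Similarly, by the conditional first moment, adding $j$ rows whp multiplies $|\cS_\kappa|$ by at most $n\bar\Phi(\kappa)^j$. Starting from a point where $s=0$, these two bounds prove emptiness. Where $s>0$, they give
\[
s(\alpha,\kappa)\ge\alpha\big(\Phi(\kappa_c(\alpha))-\Phi(\kappa)\big),\qquad s(\alpha,\kappa)\ge(\alpha_c(\kappa)-\alpha)\log(1/\bar\Phi(\kappa)).
\]
By continuity, $s$ vanishes at $(\alpha,\kappa_c(\alpha))$ and at $(\alpha_c(\kappa),\kappa)$. The Lipschitz property on the bounded range (\ref{eq:kc}) gives the matching upper bounds.
\end{proof}

Without \cite{OAI}, the variance and Lipschitz estimates above still show that every sequence of dimensions has a subsequence along which $s$ exists. Everything below holds along that subsequence with the same constants.

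From now on we assume $\Delta>0$ and write $\kappa_c=\kappa_c(\alpha)$. We use Theorem \ref{thm:stab} in the following form.

\begin{corollary}\label{cor:profile}
Fix $b>0$, and let $\sigma>0$ be sufficiently small in terms of $b$. Let $|u|\le R$ and let $B$ be $r_0$-regular. Suppose that, for all labels and all $z$,
\begin{equation}\label{eq:profile}
\mP\big(\g\in B_{\x,\omega}\triangle L_\x(u)\ \big|\ \g^T\x=z\big)\le\sigma^b\exp\Big(-\frac{(z-u)^2}{18\sigma^2}\Big).
\end{equation}
Then $|F_0(Z_B)-s(\alpha,u)|\le\sigma$ whp.
\end{corollary}

\begin{proof}
Take $\eta=\sigma\log(1/\sigma)$ and $\theta=\max\{\eta,\sigma^b\}$. The two measures in (\ref{eq:close}) are at most $3\sigma^{1+b}\le\theta\eta$ and $e^{-\log^2(1/\sigma)/18}\le\eta^K$. The resulting error $C\eta\theta^c+2\eta^{3/2}$ is $o(\sigma)$ as $\sigma\to0$.
\end{proof}

For a distance $d$ we write
\[
\sigma=2\sqrt d,\qquad\Lambda=\frac{\Delta^2}{8d}=\frac{\Delta^2}{2\sigma^2}.
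\]
A \emph{$(d,y)$-frame} is a tuple $(\x^0,\dots,\x^y)$ of points of $\mB^n$ whose pairwise Hamming distances lie in $[2d,9d]$. Requiring all its points to be solutions raises the threshold felt by $\x^0$ by about $\sigma\sqrt{2\log y}$ or more. This exceeds $\Delta$ when $\log y>\Lambda$, and frames of solutions then become rare.

\begin{proposition}\label{prop:frame}
Fix $\eps\in(0,1]$, and let $d>0$ be sufficiently small in terms of $\eps$. Let $y$ be an integer with
\[
\log y\ge\max\big\{(1+\eps)\Lambda,\ \tfrac14\log(1/d)\big\}.
\]
For each $\x$, let $\pi_\x$ be a nonrandom probability measure on $(d,y)$-frames with $\x^0=\x$. Then whp
\[
\sum_\x\pi_\x\big(\x^0,\dots,\x^y\in\cS_\kappa\big)\le e^{-\sqrt d\,n}.
\]
\end{proposition}

\begin{proof}
Put $t=\sigma\sqrt{2\log y}$. Then $t\ge\sqrt{1+\eps}\,\Delta$ and $t^2\ge\sigma^2\log(1/\sigma)$. Fix a frame $\omega$ with $\x^0=\x$. Its squared Euclidean distances lie in $[2\sigma^2,9\sigma^2]$. Hence
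\[
V(\g)=\max_{0\le j\le y}\g^T(\x-\x^j)
\]
is nonnegative and $3\sigma$-Lipschitz. By Sudakov--Fernique, $\mE V$ is at least $\sigma$ times the expected maximum of $y+1$ independent standard normals. Since $y$ is large and $1-(1+\eps)^{-1/2}\ge0.29\eps$,
\[
\mE V\ge(1-\eps/40)\,t\ge\Delta+\eps t/4 .
\]
Write $\g=z\x+\g^\perp$, where $z=\g^T\x$ is independent of $\g^\perp$. As $\x^T(\x-\x^j)=\|\x-\x^j\|^2/2$, we have $|V(\g)-V(\g^\perp)|\le5\sigma^2|z|$. The set of rows satisfied by the whole frame is
\[
E_{\x,\omega}=\{\g:\ V(\g)\le z-\kappa\}\subseteq\{z\ge\kappa\}.
\]

Put $w=6R/\varphi(R)$, and let $\kappa\le z\le\kappa_c+w\sigma$. For small $d$ we have $|z|\le R$ by (\ref{eq:kc}), and $\g\in E_{\x,\omega}$ implies
\[
V(\g^\perp)-\mE V(\g^\perp)\le z-\kappa_c-\eps t/4+5(R+1)\sigma^2\le-\eps t/5-(\kappa_c-z)_+ .
\]
By Gaussian concentration, for all $z\le\kappa_c+w\sigma$,
\begin{equation}\label{eq:leak}
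\mP(\g\in E_{\x,\omega}\mid\g^T\x=z)\le\sigma^{\eps^2/450}\exp\Big(-\frac{(\kappa_c-z)_+^2}{18\sigma^2}\Big).
\end{equation}

Set $B_{\x,\omega}=L_\x(\kappa_c)\cup E_{\x,\omega}$. This family is $r_0$-regular, and (\ref{eq:leak}) gives (\ref{eq:profile}) with $u=\kappa_c$. Since $s(\alpha,\kappa_c)=0$, Corollary \ref{cor:profile} gives $Z_B\le e^{\sigma n}$ whp. The bound (\ref{eq:leak}) also gives
\[
\gamma(B_{\x,\omega}\setminus E_{\x,\omega})\ge\tfrac12\big(\Phi(\kappa_c+w\sigma)-\Phi(\kappa_c)\big)\ge3\sigma/\alpha .
\]
By Lemma \ref{lem:thin}, whp $Z_E\le e^{-2\sigma n}Z_B\le e^{-\sigma n}$. The sum in the statement is $Z_E$.
\end{proof}

\subsection{Local entropy evaluations}\label{sec:eval}

\subsubsection{Small distances -- every density below capacity}

The next theorem is uniform in $\Delta$. This will allow us to use it near capacity as well.

\begin{theorem}\label{thm:small}
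For every $\eps\in(0,1)$ there is $d_\eps>0$, depending only on $\eps$ and $R$, with the following property. If $\alpha<\alpha_c(\kappa)$, $0<d\le d_\eps$ and $d\log(1/d)\le\Delta^2/4$, then whp
\begin{equation}\label{eq:small}
\sqrt d\,\exp\Big(-(1+\eps)\frac{\Delta^2}{8d}\Big)\ \le\ H(d)-S_n(d)\ \le\ \sqrt d\,\exp\Big(-(1-\eps)\frac{\Delta^2}{8d}\Big).
\end{equation}
The right inequality is attained with a reference point that is itself a solution at threshold $\kappa+(1-\eps)\Delta$.
\end{theorem}

\begin{proof}
Put $k=\lfloor dn\rfloor$. The hypothesis says that $\Lambda\ge\frac12\log(1/d)$. So $\Lambda$ and $\Delta/\sigma=\sqrt{2\Lambda}$ are large when $d_\eps$ is small.

\emph{Right inequality.} Put $\beta=\eps/6$, $u=\kappa+(1-\beta)\Delta$ and $y=\lceil e^{(1-5\beta)\Lambda}\rceil$. Let the mark $\omega=(I_1,\dots,I_y)$ consist of independent uniform $k$-subsets of the coordinates, and set
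\[
B_{\x,\omega}=L_\x(u)\cap\bigcap_{j\le y}L_{\x^{I_j}}(\kappa).
\]
Then
\begin{equation}\label{eq:rep}
Z_B=\sum_{\xb\in\cS_u}\Big(N(\xb,k)\Big/\binom nk\Big)^y .
\end{equation}
This family is $r_0$-regular, because $\|\x-\x^{I_j}\|\le\sigma$ and $\sigma^2\log(y+1)\le\sigma^2\Lambda=\Delta^2/2\le2R^2$.

Condition on $\g^T\x=u+v$ with $v\ge0$. Then $\g^T\x^{I_j}$ is normal, with variance at most $\sigma^2$ and mean
\[
(1-2k/n)(u+v)\ge u-2dR+v/2\ge\kappa+(1-2\beta)\Delta+v/2 .
\]
By a union bound, the conditional probability that $\g\notin B_{\x,\omega}$ is at most
\[
y\,e^{-(1-2\beta)^2\Lambda}e^{-v^2/(8\sigma^2)}\le2e^{-\beta\Lambda}e^{-v^2/(8\sigma^2)}\le\sigma^{\beta/2}e^{-v^2/(8\sigma^2)} .
\]
Thus (\ref{eq:profile}) holds. Theorem \ref{thm:total} gives $s(\alpha,u)\ge c\beta\Delta>2\sigma$. By Corollary \ref{cor:profile}, whp
\[
Z_B\ge e^{n(s(\alpha,u)-\sigma)}\ge e^{-2\sigma n}|\cS_u| .
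\]
By (\ref{eq:rep}), some $\xb\in\cS_u$ has $N(\xb,k)\ge\binom nke^{-2\sigma n/y}$. The claim follows, since $\frac1n\log\binom nk\to H(d)$ and $2\sigma/y<\sqrt d\,e^{-(1-\eps)\Lambda}$.

\emph{Left inequality.} Now put
\[
\beta=\eps/5,\qquad d'=(1-\beta)d,\qquad y=\lceil e^{(1+\eps/2)\Lambda}\rceil,\qquad\zeta=\sqrt d\,e^{-(1+\eps)\Lambda}\le d .
\]
Since $(1+\beta)/(1-\beta)\le1+\eps/2$, Proposition \ref{prop:frame} applies with $\beta,d',y$ in place of $\eps,d,y$.

To define the measures, choose $\xb\in\mB^n$ uniformly. Then choose $\x^0,\dots,\x^y$ independently and uniformly among the points that differ from $\xb$ in $k$ coordinates. Let $\Pi$ be the law of $(\x^0,\dots,\x^y)$ conditioned to be a $(d',y)$-frame. By symmetry, $\x^0$ is uniform under $\Pi$. Let $\pi_\x$ be the conditional law given $\x^0=\x$.

For a fixed $k$-set $I$, the fraction of $k$-sets $I'$ with $|I\cap I'|\ge\beta k/2$ is at most $2^kd^{\beta k/2}\le e^{-2k}$. For all other $I'$ and large $n$, the distance $d_H(\xb^I,\xb^{I'})$ lies in $[2d',2d]\subseteq[2d',9d']$. In particular, $\Pi$ is well defined.

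Suppose that $S_n(d)>H(d)-\zeta$. Then some $\xb$ has $N(\xb,k)\ge e^{-\zeta n}\binom nk$. Draw $y+1$ independent uniform points from the solutions counted by $N(\xb,k)$. For large $n$, they form a frame with probability at least $1-(y+1)^2e^{\zeta n-2k}\ge1/2$. Keeping only the contribution of this $\xb$, we get
\[
\sum_\x\pi_\x\big(\x^0,\dots,\x^y\in\cS_\kappa\big)=2^n\,\Pi\big(\x^0,\dots,\x^y\in\cS_\kappa\big)\ge\tfrac12e^{-(y+1)\zeta n}.
\]
But $(y+1)\zeta\le3\sqrt d\,e^{-\eps\Lambda/2}<\sqrt{d'}$. By Proposition \ref{prop:frame}, this happens with probability tending to zero.
\end{proof}

\begin{corollary}\label{cor:pos}
Let $\alpha<\alpha_c(\kappa)$ and $d\in(0,1/2]$. There is $h>0$ such that whp $S_n(d')\ge h$ for all $d'\in[d,1/2]$.
\end{corollary}

\begin{proof}
Apply (\ref{eq:small}) with $\eps=1/2$ at a distance $d''\le d$ so small that the right side is below $H(d'')/2$. Then use Theorem \ref{thm:mono}.
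\end{proof}

Since $\alpha_c(0)\approx0.833$ \cite{DS,Huang,Shmalo}, the corollary covers $\kappa=0$ and $\alpha=0.78$. At each overlap in $[0.993,1)$, some reference point is surrounded by exponentially many solutions, contrary to the breakdown reported in \cite{Sto}.

\subsubsection{Near capacity -- the plateau}

The right side of (\ref{eq:small}) stops being negligible compared with $H(d)$ when $H(d)$ is close to $\Delta^2/4$. We show that the LE stops growing at that point. We need a dimension-free covering statement, which is a variant of Jung's classical theorem.

\begin{lemma}\label{lem:jung}
Let $T$ be a subset of the unit ball of $\mR^n$ that has at most $Y$ points at pairwise Euclidean distance at least $D$. Let $D/\sqrt2<\rho_0\le1$. Then $T$ is covered by $Y'$ Euclidean balls of radius $\rho_0$, where $Y'$ depends only on $Y$, $D$ and $\rho_0$.
\end{lemma}

\begin{proof}
Put $h=2\rho_0^2-D^2\in(0,2]$. Suppose that a part of $T$ lies in a ball with center $\cc$ and radius $\rho\in[\rho_0,1]$. Its points with $\|\x-\cc\|^2\le\rho^2-h/4$ lie in a smaller concentric ball. Among its other points choose a maximal $D$-separated family $\x_1,\dots,\x_j$, so that $j\le Y$. Each of these other points $\x$ is within distance $D$ of some $\x_i$, and then
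\[
2(\x-\cc)^T(\x_i-\cc)\ge2\rho^2-\frac h2-D^2\ge\frac h2,\qquad\text{so}\qquad\Big\|\x-\cc-\frac h4(\x_i-\cc)\Big\|^2\le\rho^2-\frac{h^2}{16}.
\]
The part is therefore covered by $Y+1$ balls of squared radius $\rho^2-h^2/16$. Start from the unit ball and repeat this at most $\lceil16/h^2\rceil$ times.
\end{proof}

\begin{theorem}\label{thm:plateau}
There is $d_0>0$, depending only on $R$, such that for every $\eps\in(0,1)$ there is $\Delta_\eps>0$ with the following property. Let $0<\Delta\le\Delta_\eps$, and let $d_*<1/2$ solve $H(d_*)=\Delta^2/4$.
\begin{itemize}
\item[(i)] For every $d\in(0,d_0]$, whp
\[
1-\eps\le\frac{S_n(d)}{\min\{H(d),\ \Delta^2/4\}}\le1+\eps .
\]
\item[(ii)] Whp, simultaneously for all $d,d'\in[(1+\eps)d_*,\,d_0]$,
\[
|S_n(d)-S_n(d')|\le\frac{2\log n}n .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $\beta=\eps/28$. Throughout, $\Delta$ and hence $d_*$ are small in terms of $\beta$. We use that $H(d)\ge d\log(1/d)$, that the ratio of these two tends to $1$ as $d\to0$, and that $H(td)/H(d)\to t$ for fixed $t>0$. Note that $\Lambda=H(d_*)/(2d)$.

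\emph{Step 1: lower bound.} If $d\le(1-\beta)d_*$, then $H(d_*)\ge(1+\beta)H(d)$, so $\Lambda\ge\frac{1+\beta}2\log(1/d)$. Apply Theorem \ref{thm:small} with $\beta/2$ in place of $\eps$. As $(1-\beta/2)(1+\beta)\ge1$, whp
\begin{equation}\label{eq:low1}
S_n(d)\ge H(d)-d\ge(1-\beta)H(d).
\end{equation}
Take $d=(1-\beta)d_*$ here. By concavity of $H$ and Theorem \ref{thm:mono}, whp
\begin{equation}\label{eq:low2}
S_n(d)\ge(1-2\beta)H(d_*)\qquad\text{for all }d\in[(1-\beta)d_*,\,1/2].
\end{equation}

\emph{Step 2: there are no large frames.} Put $d_1=(1+\beta)d_*$. We claim that for each $d\in[d_1,d_0]$ there is $y$ such that whp $\cS_\kappa$ contains no $(d,y)$-frame.

Let $\pi_\x$ be uniform on all frames with $\x^0=\x$. There are at most $e^{nyH(9d)}$ of them. A single frame of solutions would thus contribute at least $e^{-nyH(9d)}$ to the sum in Proposition \ref{prop:frame}. So it suffices to find $y$ that satisfies the hypothesis of that proposition together with
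\begin{equation}\label{eq:y}
yH(9d)<\sqrt d .
\end{equation}

If $4d_*\le d\le d_0$, then $\Lambda\le\frac16\log(1/d)$. Take $y=\lceil d^{-1/3}\rceil$ and use the proposition with parameter $1$. Both requirements hold if $d_0$ is small enough in terms of $R$ alone. This fixes $d_0$.

If $d_1\le d\le4d_*$, then $\Lambda\le\log(1/d)/(2+\beta)$. Take $y=\lceil d^{-\vartheta}\rceil$ with $\vartheta=(1+\beta/4)/(2+\beta)\in(1/4,1/2)$, and use the proposition with parameter $\beta/4$. Since $\vartheta<1/2$, (\ref{eq:y}) holds for small $\Delta$. This proves the claim.

\emph{Step 3: covering.} Consider the scales $d^{(0)}=d_0$ and $d^{(i+1)}=\max\{d^{(i)}/2,d_1\}$. They take finitely many values, so whp the claim holds at all of them. We work on this event.

Let $T$ be the set of solutions in any Hamming ball of radius $d_0$. Its diameter is less than $9d^{(0)}$. A set of solutions of diameter at most $9d^{(i)}$ has boundedly many points at pairwise distance at least $2d^{(i)}$, since such points form a frame. Assigning each point to a nearest member of a maximal such family splits the set into boundedly many pieces of diameter at most $4d^{(i)}\le9d^{(i+1)}$. Continue down to the scale $d_1$. It follows that $T$ has at most $Y$ points at pairwise Hamming distance at least $2d_1$, where $Y$ depends neither on $n$ nor on the ball.

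Put $d_2=(1+2\beta)d_*$, and apply Lemma \ref{lem:jung} with $D^2=8d_1$ and $\rho_0^2=4d_2$. It covers $T$ by $Y'$ Euclidean balls of squared radius $4d_2$, with $Y'$ independent of $n$.

\emph{Step 4: back to Hamming balls.} Consider one of these balls that meets $\mB^n$. Projecting its center $\cc$ onto the convex hull of $\mB^n$ does not increase the distance to any vertex. So we may write $\cc_i=(1-2p_i)\xb_i$ with $\xb\in\mB^n$ and $0\le p_i\le1/2$. A vertex $\xb^I$ of the ball satisfies
\[
\sum_{i\in I}(1-p_i)^2+\sum_{i\notin I}p_i^2\le d_2n .
\]
With $J=\{i:p_i>\beta\}$, this gives
\[
|J|\le d_2n/\beta^2,\qquad\tfrac14|I\cap J|+(1-\beta)^2|I\setminus J|\le d_2n .
\]
Since $d_*/H(d_*)\to0$, the number of vertices with $|I\setminus J|\le(1-4\beta)d_*n$ is at most
\[
2^{|J|}e^{nH((1-4\beta)d_*)}\le e^{n(1-3\beta)H(d_*)} .
\]
Every other vertex of the ball has
\[
|I|\le4d_2n-(3-8\beta)|I\setminus J|\le(1+28\beta)d_*n=(1+\eps)d_*n .
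\]
Write $M_*=M(\lfloor(1+\eps)d_*n\rfloor)$. By (\ref{eq:low2}), whp $M_*\ge e^{n(1-2\beta)H(d_*)}$. Therefore whp
\begin{equation}\label{eq:flat}
M(\lfloor d_0n\rfloor)\le Y'\big(M_*+e^{n(1-3\beta)H(d_*)}\big)\le2Y'M_* .
\end{equation}

By (\ref{eq:ball}) and (\ref{eq:flat}), $e^{nS_n(d)}$ lies between $M_*/(n+1)$ and $2Y'M_*$ for all $d\in[(1+\eps)d_*,d_0]$. This proves (ii).

The lower bound in (i) is given by (\ref{eq:low1}) and (\ref{eq:low2}). For the upper bound, we always have $S_n(d)\le H(d)$. For $d\le d_0$, (\ref{eq:flat}) also gives $S_n(d)\le H((1+\eps)d_*)+O(1/n)$. Finally, $H((1+\eps)d_*)<(1+\eps)\Delta^2/4$ by strict concavity.
\end{proof}

As $\Delta\to0$ we have $d_*=(1+o(1))\Delta^2/(8\log(1/\Delta))$. This is the true left end of the plateau, because $S_n((1-\eps)d_*)\le H((1-\eps)d_*)$ is below the plateau height for small $\Delta$. The plateau also ends before $d=1/2$. Indeed, Theorems \ref{thm:mono} and \ref{thm:total} give $S_n(1/2)\to s(\alpha,\kappa)\ge c\Delta$, which is much larger than $\Delta^2/4$.

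\section{Conclusion}

We determined the worst case LE of the ABP at small distances, for every threshold. It is positive and monotone throughout the satisfiable phase, and its deficit from the largest possible value $H(d)$ is governed by the maximal margin. Near capacity it follows $H(d)$ up to the height $\Delta^2/4$ and then stays constant up to a distance of order one. In that regime, enlarging the radius from $(1+\eps)d_*$ to $d_0$ increases the largest number of solutions in a ball by only a bounded factor.

These results suggest a reading of the numerical findings of \cite{Sto}, which we offer as an interpretation only. The breakdown is inferred there from the vanishing of the multiplier $\nu$ that enforces the overlap. Such a multiplier measures the slope of the LE, so it would also vanish on a plateau. Whether the plateau first appears in $(0.77,0.78)$ when $\kappa=0$, where it ends, and whether it obstructs efficient algorithms remain open.

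\end{document}
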